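# A Polynomial-Time Algorithm for the One-Factor Approximation of a Nonnegative Correlation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding the nearest correlation matrix with factor structure is a nonconvex quartic problem over a product of balls. We show that it can be solved globally in polynomial time when there is one factor and the input is a rational correlation matrix with nonnegative entries. A deterministic algorithm returns a feasible point within $\varepsilon$ of the optimal value, in time polynomial in the input length and $\log(1/\varepsilon)$. No spectral gap, incoherence or small residual is assumed. The proof shows that global optimality forces a Sobolev inequality. This inequality confines the nonconvexity at a solution to a bounded number of directions, which can be controlled from an explicit list. The same method computes, to any accuracy in polynomial time, the best $\ell^4$ Sobolev constant of a rational Stieltjes matrix. The factor problem becomes strongly NP-hard if negative entries, indefinite input or a second factor is allowed. The degree of our polynomial bound is very large, so the result classifies the problem and does not supply a practical solver.

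**Keywords.** Nearest correlation matrix with factor structure, factor analysis, ball constraints, global optimization, Stieltjes matrix, Sobolev inequality

**AMS subject classification.** 90C26, 90C60, 62H25, 65K05

## 1 Introduction

We study the approximation of a symmetric matrix $G\in\mathbb R^{m\times m}$ with unit diagonal by a correlation matrix with $p$ factors:

$$
(\mathrm{FAP}_p)\quad\left\{\begin{array}{ll}\min\limits_{X\in\mathbb R^{m\times p}} & f(X):=\sum_{i\ne j}(g_{ij}-X_iX_j^T)^2\\[1mm] \text{s.t.} & \|X_i\|^2\le 1,\quad i=1,\dots,m,\end{array}\right.
$$

where $X_i$ is the $i$th row of $X$.

The problem has two origins. In statistics it is least squares factor analysis [13], with the constraints excluding negative residual variances. In finance it calibrates factor models for credit baskets [2]. The basic case has one factor and nonnegative correlations. It is the setting in which Spearman [24] introduced factor analysis, and it also describes a market driven by one common risk.

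Borsdorf, Higham and Raydan [7] and Li, Qi and Xiu [17] developed local methods for $(\mathrm{FAP}_p)$. Shen, Zhang and Yang [23] took it as the main application of their filter active-set method for ball and sphere constraints. They proved subsequential convergence to a KKT point and, under further assumptions, a superlinear rate. Such guarantees do not identify the nearest matrix, even in the basic case. For example, if $G$ is block diagonal with nearly identical positively equicorrelated $3\times3$ blocks, then every block carries a local minimizer.

The global guarantees we know of are of three kinds.

- If an exact fit exists, it can be found by semidefinite programming under incoherence [22], and in polynomial time for fixed rank [26].
- Branch and bound certifies optimality for a related formulation, without a polynomial time bound [5].
- Musco, Musco and Woodruff [19] give approximations that use extra factors, and a fixed-parameter scheme in which the inverse accuracy is a parameter.

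To our knowledge, no algorithm polynomial in $\log(1/\varepsilon)$, or even in $1/\varepsilon$, was known for the basic case with an arbitrary residual.

Our main result, Theorem 4.4, gives such an algorithm: *if $G$ is rational, positive semidefinite and entrywise nonnegative, then $(\mathrm{FAP}_1)$ can be solved to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.* The usual way to exploit a sign pattern is to pass to the squares of the variables, as in [14]. That does not suffice here, because it leaves a nonconvex quadratic term of full rank.

We use global optimality itself. Comparing a solution with other feasible points yields a Sobolev inequality for a matrix with nonpositive off-diagonal entries. For such matrices a Sobolev inequality implies an eigenvalue count of Cwikel–Lieb–Rozenblum (CLR) type [16, 21, 9]. Hence only a bounded number of directions at the solution can be nonconvex. These directions depend on the unknown solution, so the count alone gives no algorithm. The key step, Theorem 3.3, shows that they are controlled by boundedly many members of a dictionary of polynomial size, which we can search.

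The method also applies to

$$
\gamma(H):=\min_{u\ne0}\frac{u^THu}{\|u\|_4^2}. \tag{1.1}
$$

Theorem 4.5 computes $\gamma(H)$ to any accuracy in polynomial time for every rational Stieltjes matrix $H$, for instance the Dirichlet Laplacian of a weighted graph. Equivalently, it computes the $2\to4$ norm of $H^{-1/2}$. For general matrices that norm is NP-hard to compute [3]. The algorithm of [6] for nonnegative matrices treats $p\to q$ norms with $q\le p$.

Section 2 describes the algorithm. Section 3 proves the dictionary theorem, and Section 4 proves the two polynomial-time results. Section 5 shows that the hypotheses of Theorem 4.4 cannot be dropped unless P = NP. Section 6 concludes.

We use the following notation. The norm $\|\cdot\|$ is the Euclidean or operator norm, $e$ is the vector of ones, and $e_j$ is a coordinate vector. Products, powers, positive parts and inequalities of vectors are entrywise. A *Stieltjes matrix* $H$ is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. We write $\langle u,v\rangle_H=u^THv$ and $\|u\|_H^2=u^THu$. Running times refer to the Turing model.

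## 2 Algorithm

Let $p=1$ and $A:=G-I$. Then $f(x)=\|A\|_F^2-\Phi(x)$, so the task is to maximize

$$
\Phi(x):=2x^TAx-\|x\|^4+\|x\|_4^4,\qquad x\in[-1,1]^m. \tag{2.1}
$$

We fix the absolute constants

$$
\eta=2^{-78},\qquad K=2^{184},\qquad h_0=10^6,\qquad k=K+h_0 .
$$

No attempt has been made to optimize them.

### 2.1 The dictionary

For a rational Stieltjes matrix $H$, put

$$
\omega=H^{-1}e>0,\qquad \Omega=\operatorname{Diag}(\omega^2),\qquad J_t=t(H+t\Omega)^{-1}\Omega .
$$

The dictionary $\mathcal D(H)$ consists of the rows of the matrices $J_t$, where $t$ is an integer power of $4$ with

$$
\frac{\eta^2\,\omega_{\min}^2}{\|\omega\|^4\operatorname{tr}H^{-1}}\le t\le\frac{\operatorname{tr}H}{\eta^2\,\omega_{\min}^2}. \tag{2.2}
$$

Both endpoints have polynomial bit length. Thus $\mathcal D(H)$ has polynomial size and can be computed in polynomial time. We also record that $1/\operatorname{tr}H^{-1}\le\gamma(H)\le\operatorname{tr}H$.

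### 2.2 The concave subproblem

Let $\beta\ge2$ be an integer. On a box $[-b,b]^n$ with $b\ge1/\beta$, consider

$$
F(y)=\|Ly\|_4^4-2y^TQy-g(y),\qquad \|L\|\le\beta,\quad \beta^{-1}I\preceq Q\preceq\beta I .
$$

All data are rational, and $g$ is a convex $C^1$ function. In both of our uses, $g$ is an explicit piecewise polynomial with two pieces. Let $\Pi$ be a rational orthogonal projector and put $W(y)=L^T\operatorname{Diag}((Ly)^2)L$.

We call $y^*$ *controlled by $\Pi$* if it is a KKT point for maximizing $F$ on the box, $\|y^*\|\le\beta$, and

$$
8\,u^TW(y^*)u\le u^TQu\qquad\text{for all }u\in\ker\Pi. \tag{2.3}
$$

With $M=36\beta^{13}$ and a rational guess $z$ for $\Pi y^*$, the subproblem is

$$
\max_{y\in\mathcal C}\ \Psi(y):=F(y)-2M\|\Pi y-z\|^2,\qquad
\mathcal C:=\{y\in[-b,b]^n\mid 4W(y)\preceq Q+M\Pi\}. \tag{2.4}
$$

**Lemma 2.1.** *A point $\hat y\in\mathcal C$ that solves (2.4) to additive error $\delta^2$ can be computed in time polynomial in the input length and $\log(1/\delta)$. If $y^*$ is controlled by $\Pi$, then $y^*\in\mathcal C$. If moreover $\|z-\Pi y^*\|\le\delta$, then $\|\hat y-y^*\|\le9\beta M\delta$.*

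*Proof.* The function $y\mapsto u^TW(y)u$ is convex for each $u$, so $\mathcal C$ is convex. It contains the ball of radius $1/(2\beta^3)$ about $0$, and membership can be tested exactly. On $\mathcal C$,

$$
\nabla^2(\Psi+g)=12W(y)-4(Q+M\Pi)\preceq-\beta^{-1}I. \tag{2.5}
$$

Hence $\Psi$ is strongly concave there. A linear function can be optimized to any accuracy in polynomial time over a convex body with a membership test and known inner and outer balls [12, Section 4.3]. We apply this to the truncated hypograph of $\Psi$, and shrink the result slightly toward $0$ to make it feasible.

Now let $y^*$ be controlled by $\Pi$, and put $S=Q-4W(y^*)$. Then $\|S\|\le4\beta^6$, and $S\succeq I/(2\beta)$ on $\ker\Pi$. For $u=v+\Pi u$ with $v\in\ker\Pi$,

$$
u^TSu\ge\frac{\|v\|^2}{2\beta}-8\beta^6\|v\|\|\Pi u\|-4\beta^6\|\Pi u\|^2\ge-M\|\Pi u\|^2 .
$$

So $y^*\in\mathcal C$. With $r=\|\hat y-y^*\|$, strong concavity and the KKT condition give

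$$
-\delta^2\le\Psi(\hat y)-\Psi(y^*)\le4M\delta r-\frac{r^2}{2\beta}.
$$

This implies $r\le9\beta M\delta$. □

### 2.3 Refinement phase

Searching a grid of values of $z$, as is done for quadratic programs with few nonconvex directions [27], costs a power of $1/\varepsilon$. To obtain $\log(1/\varepsilon)$ we use only a coarse grid, followed by a Lyapunov–Schmidt reduction. The critical point below may be degenerate.

**Lemma 2.2.** *Let $\alpha\ge1$, let $F_0$ be a rational polynomial of degree at most $6$, and let $T\succeq0$ be a rational matrix with rank at most $k$ and $\|T\|\le\alpha$. Suppose that $y^*\in[-b,b]^n$ satisfies*

$$
\nabla F_0(y^*)=0,\qquad T-\nabla^2F_0(y^*)\succeq\alpha^{-1}I,
$$

*and that the derivatives of $F_0$ of orders $2$ to $6$ have norm at most $\alpha$ within distance $1$ of $y^*$. Given a rational $\hat y$ with $\|\hat y-y^*\|\le\delta_0:=1/(160k\alpha^4)$, one can compute $y\in[-b,b]^n$ with $F_0(y)\ge F_0(y^*)-\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.*

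*Proof.* We have $S:=T-\nabla^2F_0(\hat y)\succeq I/(2\alpha)$ and $\|\nabla F_0(\hat y)\|\le\alpha\delta_0$. Write

$$
\nabla F_0(\hat y+d)=\nabla F_0(\hat y)+\nabla^2F_0(\hat y)d+R(d).
$$

Compute a rational $n\times k$ matrix $U$ whose nonzero columns are orthogonal, have lengths in $[1,2]$, and span the range of $T$. Define

$$
\Theta_\zeta(d)=S^{-1}\big(\nabla F_0(\hat y)+\alpha\delta_0U\zeta+R(d)\big).
$$

The vector $d^*=y^*-\hat y$ satisfies $Td^*=\alpha\delta_0U\zeta^*$ for some $\zeta^*\in[-1,1]^k$. Since $\nabla F_0(y^*)=0$, it is a fixed point of $\Theta_{\zeta^*}$.

Let $\Theta$ act on power series $d(\zeta)=\sum_\nu d_\nu\zeta^\nu$, normed by $\sum_\nu2^{|\nu|}\|d_\nu\|$. Multilinear maps keep their bounds in this norm. On the ball of radius $r=1/(8\alpha^2)$, the Lipschitz constant of $\Theta$ is therefore at most

$$
2\alpha^2\sum_{j\ge1}\frac{r^j}{j!}\le\frac12 .
$$

The norm of $\Theta(0)$ is at most $2\alpha^2\delta_0(1+4k)\le r/2$. So $\Theta$ has a fixed point $d(\zeta)$ in this ball. The same contraction bound holds for $\Theta_{\zeta^*}$ on the Euclidean ball of radius $r$, and hence $d(\zeta^*)=d^*$.

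On $[-1,1]^k$, the terms of $d(\zeta)$ of degree greater than $q$ contribute at most $2^{-q}$. The other terms form the fixed point of the iteration truncated at degree $q$, which is again a contraction. There are at most $n(q+1)^k$ such coefficients, and we round them toward zero at each step. For any $\varepsilon'>0$, this gives in polynomial time a rational polynomial map $\tilde d$ of degree $O(\log(1/\varepsilon'))$ with $\|\tilde d-d\|\le\varepsilon'$ on $[-1,1]^k$.

It remains to solve

$$
\max\big\{F_0(\hat y+\tilde d(\zeta))\ \big|\ \zeta\in[-1,1]^k,\ \|\hat y+\tilde d(\zeta)\|_\infty\le b+\varepsilon'\big\},
$$

for which $\zeta^*$ is feasible. In a fixed number of variables, a maximizer of a polynomial over a nonempty compact set defined by polynomial inequalities can be approximated within $\varepsilon'$. The time required is polynomial in the number of inequalities, the degrees, the bit lengths and $\log(1/\varepsilon')$; see [20] and [4, Chapter 14].

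Project the resulting point $\hat y+\tilde d(\zeta)$ onto the box. For small $\varepsilon'$, all points involved lie within distance $1$ of $y^*$, where $\|\nabla F_0\|\le\alpha$. The total loss is $O(n\alpha\varepsilon')$, and we choose $\varepsilon'$ to make it at most $\varepsilon$. □

### 2.4 The statement of the algorithm

The algorithm guesses a number $\tau$ slightly below the squared norm of a solution. Put $H_\tau=\tau I-A$. Choose an integer power $c$ of $2$ with $\tau/4<c^2\le\tau$, and substitute $x=cy$. We use Section 2.2 with $n=m$ and

$$
L=I,\quad Q=H_\tau/c^2,\quad g(y)=(\|y\|^2-\tau/c^2)_+^2,\quad b=1/c,\quad\beta=9m^2. \tag{2.6}
$$

We use Section 2.3 with $F_0(y)=c^{-4}\Phi(cy)$ and $\alpha=4M$. Expanding the squares gives

$$
F(y)=F_0(y)+(\tau/c^2-\|y\|^2)_+^2-\tau^2/c^4. \tag{2.7}
$$

**Algorithm 1: Global one-factor approximation**

1. Given $G$ and $\varepsilon\in(0,1)$, start a list of candidates with $x=0$. Put $\delta_1=\varepsilon/(108\beta Mm^3)$ and $\delta_2=\delta_0/(9\beta M)$.
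2. Carry out steps 3–5 for every choice of
   - a number $\tau=m(1-\frac1{16m^2})^i\ge\varepsilon/2$, $i=0,1,\dots$, with $H_\tau\succ0$;
   - a set $B\subset\{1,\dots,m\}$ with $|B|\le h_0$;
   - a set $\mathcal S\subset\mathcal D(H_\tau)$ with $|\mathcal S|\le K$.
3. Let $\Pi$ be the orthogonal projector onto the span of $\mathcal S\cup\{e_j\mid j\in B\}$.
4. Solve (2.4) with $z=b\sum_{j\in B}e_j$ and $\delta=\delta_1$. Add $c\hat y$ to the list.
5. For each $z$ in a $\delta_2$-net of the ball of radius $\beta$ in the range of $\Pi$, solve (2.4) with $\delta=\delta_2$. Fix $y_j=b$ for $j\in B$. Apply Lemma 2.2 to the other coordinates, with accuracy $\varepsilon/m^2$ and with $T$ the corresponding principal submatrix of $4M\Pi$. Add $cy$ to the list.
6. Return the feasible candidate with the largest value of $\Phi$.

**Remark 2.1.** The range of $\Pi$ has dimension at most $k$. A grid in a rational orthogonal basis, with basis lengths in $[1,2]$, therefore gives a net of size $m^{O(k)}$. A wrong guess may violate the hypotheses of Lemma 2.1 or 2.2, so we abandon any call that is undefined or exceeds the time bound of its lemma. Algorithm 1 thus always runs in polynomial time. What remains is to show that one guess is right.

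## 3 A property of Stieltjes matrices

In this section $H$ is a rational Stieltjes matrix. To shorten the formulas we divide both $H$ and $t$ by $\gamma=\gamma(H)$ and keep $\omega$. This leaves $J_t$ unchanged and gives

$$
\|u\|_4\le\|u\|_H,\qquad H\omega\ge0. \tag{3.1}
$$

Let $t$ range over the whole progression $\mathcal T=\{4^i/\gamma\mid i\in\mathbb Z\}$, and define

$$
\ell_{t,j}(u)=\frac{(J_tu)_j}{4\sqrt t\,\omega_j}.
$$

There is an $H$-orthonormal basis of solutions of $Hu=\xi\Omega u$, and $J_t$ multiplies such a vector by $t/(t+\xi)$. Thus $J_t$ and $I-J_t$ are contractions in $\|\cdot\|_H$.

The first lemma uses Stampacchia's truncation method [25].

**Lemma 3.1.** *For all $t$, $j$ and $u$, we have $|\ell_{t,j}(u)|\le\|u\|_H$.*

*Proof.* Let $\|u\|_H=1$, $v=J_tu$ and $\varphi=\sqrt t\,\omega$. Then $Hv=\varphi^2(u-v)$, and $\|v\|_4\le1$, $\|u-v\|_4\le1$. For $a>0$ put

$$
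z=(v-a\varphi)_+,\qquad\nu(a)=\sum_{j:\,v_j>a\varphi_j}\varphi_j^4 .
$$

The off-diagonal entries of $H$ are nonpositive, so $z^THz\le z^TH(v-a\varphi)$. By (3.1) and Hölder's inequality,

$$
\|z\|_4^2\le z^THz\le z^THv\le\nu(a)^{1/2}\|z\|_4 .
$$

Hence $d^4\nu(a+d)\le\|z\|_4^4\le\nu(a)^2$ for every $d>0$. Also $\nu(2)\le1/16$.

With $a_i=4-2^{1-i}$ we get $\nu(a_{i+1})\le16^i\nu(a_i)^2$, and so $\nu(a_i)\le16^{-i-1}$ by induction. Therefore $\nu(4)=0$, which means $v\le4\varphi$. The same argument applies to $-u$. □

The second lemma is a refined Sobolev inequality for families of vectors. Its proof adapts the frequency splitting of Ledoux [15] and Rumin [21].

**Lemma 3.2.** *Let $a>0$, and suppose that $\sum_{i=1}^N\ell_{t,j}(v_i)^2\le a^2$ for all $t\in\mathcal T$ and all $j$. Put $\rho_j^2=\sum_i(v_i)_j^2$. Then*

$$
\sum_j\rho_j^4\le2^{12}a^2\sum_i\|v_i\|_H^2 .
$$

*Proof.* If $\rho_j>0$, choose $t\in\mathcal T$ with $\rho_j/4<4a\sqrt t\,\omega_j\le\rho_j/2$. The triangle inequality in $\mathbb R^N$ gives $\sum_i((I-J_t)v_i)_j^2\ge\rho_j^2/4$. Consequently

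$$
\rho_j^4\le2^{10}a^2\sum_{t\in\mathcal T}\sum_i t\,\omega_j^2\,((I-J_t)v_i)_j^2 .
$$

Sum over $j$ and expand each $v_i$ in the eigenbasis above. Each squared coefficient is multiplied by

$$
\sum_{t\in\mathcal T}\frac{t\xi}{(t+\xi)^2}\le\sum_{t\in\mathcal T}\min\{t/\xi,\ \xi/t\}\le\frac83 ,
$$

and the claim follows. □

We can now prove the main result of this section. It is in the spirit of the determining nodes of Foias and Temam [8]. The essential feature is that $K$ is absolute and the dictionary does not depend on $w$.

**Theorem 3.3.** *Let $H$ be a rational Stieltjes matrix, and let $w\ge0$ satisfy $\|w\|\le128\,\gamma(H)$. Then there is a set $\mathcal S\subset\mathcal D(H)$ with $|\mathcal S|\le K$ such that*

$$
\sum_jw_ju_j^2\le u^THu\qquad\text{for all }u\perp\mathcal S .
$$

*Proof.* Divide $w$ by $\gamma$ as well, so that $\|w\|\le2^7$. Let $u_1,u_2,\dots$ be an $H$-orthonormal basis with $\operatorname{Diag}(w)u_i=\kappa_iHu_i$ and $\kappa_1\ge\kappa_2\ge\cdots$. Let $N$ be the number of $\kappa_i$ exceeding $1/2$.

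We first derive the CLR bound, as in [9]. By Lemma 3.1 and Bessel's inequality, Lemma 3.2 applies to $u_1,\dots,u_N$ with $a=1$. Thus

$$
N/2\le\sum_{i\le N}\kappa_i=\sum_jw_j\rho_j^2\le2^{13}\sqrt N,
$$

so $N\le2^{28}$.

Next we select functionals by an energy decrement argument, as in [10]. Let $V$ be the common kernel of those selected so far, and let $P$ be the $H$-orthogonal projector onto $V$. Initially $P=I$. As long as some $\ell=\ell_{t,j}$ satisfies

$$
\sum_{i\le N}\ell(Pu_i)^2>\eta^2, \tag{3.2}
$$

select it. Write $\ell=\langle\cdot,a\rangle_H$, so that $\|Pa\|_H\le\|a\|_H\le1$. The selection removes the direction $Pa$ from $V$. It therefore lowers $\sum_{i\le N}\|Pu_i\|_H^2$ by

$$
\sum_{i\le N}\frac{\langle u_i,Pa\rangle_H^2}{\|Pa\|_H^2}>\eta^2 .
$$

The process stops after at most $N/\eta^2\le K$ steps.

Every selected functional comes from the dictionary. Indeed, (3.2) and Bessel's inequality give $\|a\|_H>\eta$. By (3.1), every eigenvalue $\xi$ is at least $\|\omega\|^{-2}$, and $|(J_tu)_j|\le\|J_tu\|_H$. Hence

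$$
\eta<\|a\|_H\le\frac{\min\{1,\ t\|\omega\|^2\}}{4\sqrt t\,\omega_j}.
$$

Undoing the normalization gives (2.2). Let $\mathcal S$ consist of the corresponding rows.

At termination (3.2) fails for every $\ell_{t,j}$. Lemma 3.2, applied to the single vector $Pu_i$, gives $\|Pu_i\|_4\le8\sqrt\eta=2^{-36}$ for $i\le N$. Therefore

$$
\kappa_i\|Pu_i\|_H^2=u_i^T\operatorname{Diag}(w)Pu_i\le\|w\|\,\|u_i\|_4\|Pu_i\|_4\le2^{-29}.
$$

For $u\in V$ we have $\langle u,u_i\rangle_H=\langle u,Pu_i\rangle_H$, and so

$$
\sum_jw_ju_j^2=\sum_i\kappa_i\langle u,u_i\rangle_H^2\le\Big(\frac12+2^{-29}N\Big)\|u\|_H^2\le\|u\|_H^2 .\qquad\square
$$

## 4 Global optimality in polynomial time

We return to $(\mathrm{FAP}_1)$ under two assumptions:

**(A1)** $G$ is a correlation matrix, that is, $G\succeq0$ and $g_{ii}=1$;

**(A2)** $g_{ij}\ge0$ for all $i,j$.

The case $G=I$ is trivial, so let $A\ne0$. By (A2) we have $\Phi(|x|)\ge\Phi(x)$. Fix a global maximizer $x\in[0,1]^m$ of (2.1), and put

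$$
s=\|x\|^2,\quad\sigma=\|x\|_4^4,\quad\lambda=\sqrt{\Phi(x)}>0,\quad\Delta=s^2-\lambda^2,\quad H=sI-A .
$$

Let $\mathcal A=\{i\mid x_i=1\}$ be the active set. The KKT conditions say that

$$
\mu:=\tfrac14\nabla\Phi(x)=Ax-sx+x^3 \tag{4.1}
$$

is nonnegative and vanishes outside $\mathcal A$. For $i\in\mathcal A$, put $\theta_i=1-2\mu_i\le1$ and $d_i=e_i-x/s$. Taking the inner product of (4.1) with $x$ gives

$$
\Delta=\sigma-2e^T\mu=\sum_{j\notin\mathcal A}x_j^4+\sum_{i\in\mathcal A}\theta_i. \tag{4.2}
$$

We begin by bounding the multipliers.

**Lemma 4.1.** *Suppose that (A1)–(A2) hold. Then $\theta_i>0$ and $d_i^TGd_i\le\theta_i/s$ for $i\in\mathcal A$. Moreover, $\Delta\ge s^2/(2m^2)$.*

*Proof.* If $\mathcal A=\emptyset$, then $\Delta=\sigma\ge s^2/m$. Otherwise let $i\in\mathcal A$. By (4.1), $(Gx)_i=s+\mu_i$ and $x^TGx=s^2+s-\sigma+e^T\mu$. Hence

$$
0\le d_i^TGd_i=\frac{\theta_i}{s}-\frac{\sigma+\Delta}{2s^2}. \tag{4.3}
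$$

Let $\theta=\min_i\theta_i$. Since $\theta\le1$, (4.2) gives $\Delta\ge\theta\sigma$. Then (4.3) gives $\theta(2s-\sigma)\ge\sigma$. As $\sigma\le s$, it follows that $\theta\ge\sigma/(2s)>0$ and $\Delta\ge\sigma^2/(2s)$. The claims now follow from (4.3) and the bounds $\sigma\ge1$, $\sigma\ge s^2/m$ and $s\le m$. □

The next lemma is where global optimality, rather than the KKT conditions, is used.

**Lemma 4.2.** *Suppose that (A1)–(A2) hold. Then $\|A\|\le\lambda<s$, and $H$ is a Stieltjes matrix with*

$$
H\succeq\frac{s}{4m^2}I,\qquad\gamma(H)\ge\frac{\sqrt\Delta}{9}.
$$

*Proof.* Let $u$ be a unit vector with $a:=u^TAu>0$, and put $v=Gu/\|Gu\|$. By (A1), $(Gu)_j^2\le u^TGu=1+a$, while $\|Gu\|\ge1+a$. So $v_j^2\le1/(1+a)$, and $\sqrt a\,v$ is feasible.

The moments $u^TG^iu$ are log-convex in $i$. Hence $v^TGv\ge u^TGu$, that is, $v^TAv\ge a$. Global optimality now gives

$$
\lambda^2\ge\Phi(\sqrt a\,v)\ge a^2\big(1+\|v\|_4^4\big). \tag{4.4}
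$$

In particular $A\preceq\lambda I$, and $\|A\|\le\lambda$ by the Perron–Frobenius theorem. Lemma 4.1 gives $\lambda<s$ and

$$
H\succeq(s-\lambda)I\succeq\frac{\Delta}{2s}I\succeq\frac{s}{4m^2}I. \tag{4.5}
$$

Now let $u$ be any unit vector, and put $\varrho=u^THu/s=1-a/s$, where again $a=u^TAu$. We claim that $\|u\|_4^4\le81\varrho/2$. This is clear if $\varrho>1/2$.

If $\varrho\le1/2$, then $a\ge s/2$, and (4.4) gives $\|v\|_4^4\le(s^2-a^2)/a^2\le8\varrho$. The matrices $G$ and $H$ are positive semidefinite and sum to $(1+s)I$. Therefore

$$
\|u\|_4\le\frac{\|Gu\|_4+\|Hu\|}{1+s}\le\|v\|_4+\sqrt\varrho\le3(\varrho/2)^{1/4},
$$

which proves the claim. Finally, (4.5) gives $\Delta\le2s^2\varrho$. Thus $\Delta\|u\|_4^4\le81(u^THu)^2$. □

The algorithm can enumerate the active set only when it is small. When it is large, we show that fixing a bounded part of it already removes the nonconvexity.

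**Lemma 4.3.** *Suppose that (A1)–(A2) hold, and let $B\subset\mathcal A$ have $h_0$ elements. Then*

$$
12\sum_jx_j^2u_j^2\le u^THu\qquad\text{whenever $u$ vanishes on }B.
$$

*Proof.* Let $\bar\theta$ and $r$ be the averages over $i\in B$ of $\theta_i$ and $|Gd_i|$. By (4.2) and Lemma 4.1, $h_0\bar\theta\le\Delta$. Since $s\ge1$ and $\|G\|\le1+s$, Lemma 4.1 gives $\|Gd_i\|^2\le2\theta_i$. So $\|r\|^2\le2\bar\theta$, and Lemma 4.2 yields

$$
4\sum_jr_j^2u_j^2\le8\bar\theta\|u\|_4^2\le\frac{72\bar\theta}{\sqrt\Delta}\,u^THu\le\frac{72}{\sqrt{h_0}}\,u^THu. \tag{4.6}
$$

Let $\mathcal J=\{j\notin B\mid x_j>0\}$ and $q_j=\sum_{i\in B}a_{ij}$. If $x_j=0$, then (4.1) gives $(Ax)_j=0$. By (A2), $H$ therefore has no nonzero entries between the support of $x$ and its complement. For $j,l\in\mathcal J$ we use $2u_ju_l\le u_j^2x_l/x_j+u_l^2x_j/x_l$. This gives

$$
u^THu\ge\sum_{j\in\mathcal J}\frac{(Hx)_j+q_j}{x_j}\,u_j^2\ge\sum_{j\in\mathcal J}\frac{q_j}{x_j}\,u_j^2, \tag{4.7}
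$$

because $Hx=x^3-\mu\ge0$ by Lemma 4.1.

By (4.1), $x\le Gx/s=Ge_i-Gd_i$ for each $i\in B$. Averaging gives $x_j\le q_j/h_0+r_j$ for $j\in\mathcal J$. So either $x_j\le2q_j/h_0$ or $x_j\le2r_j$. As $x_j\le1$, in both cases

$$
x_j^2\le\frac2{h_0}\,\frac{q_j}{x_j}+4r_j^2 .
$$

Combine this with (4.6), (4.7) and $2/h_0+72/\sqrt{h_0}<1/12$. □

We are ready for the main result.

**Theorem 4.4.** *Let $G$ be a rational matrix satisfying (A1)–(A2), and let $\varepsilon\in(0,1)$ be rational. Algorithm 1 returns a feasible point of $(\mathrm{FAP}_1)$ whose objective value exceeds the global minimum by at most $\varepsilon$. Its running time is polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* The time bound is Remark 2.1. If $\lambda^2\le\varepsilon$, the candidate $0$ suffices. Otherwise $\varepsilon<s\le m$, so step 2 meets a value $\tau$ with $0\le s-\tau\le s/(16m^2)$. By Lemma 4.2,

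$$
\tfrac34H\preceq H_\tau\preceq H\preceq2sI,\qquad\gamma(H_\tau)\ge\sqrt\Delta/12 .
$$

The data (2.6) then satisfy the bounds of Section 2.2. The point $y^*=x/c$ has $\|y^*\|^2\le5$. Since $\|y^*\|^2\ge\tau/c^2$, (2.7) shows that it is a KKT point of $F$. We distinguish two cases.

*Case (a): $|\mathcal A|>h_0$.* Take $B\subset\mathcal A$ with $|B|=h_0$, and $\mathcal S=\emptyset$. Lemma 4.3 gives (2.3), so $y^*$ is controlled by $\Pi$. The vector $z$ in step 4 equals $\Pi y^*$. By Lemma 2.1,

$$
\|c\hat y-x\|\le9\sqrt m\,\beta M\delta_1 .
$$

Since $\|\nabla\Phi\|\le12m^2$ on $[-1,1]^m$, we get $\Phi(c\hat y)\ge\Phi(x)-\varepsilon$.

*Case (b): $|\mathcal A|\le h_0$.* Take $B=\mathcal A$. Put $w_j=8x_j^2$ for $j\notin\mathcal A$, and $w_j=0$ otherwise. By (4.2) and Lemma 4.1,

$$
\|w\|\le8\sqrt\Delta\le128\,\gamma(H_\tau).
$$

Theorem 3.3 provides a set $\mathcal S$ for which (2.3) holds. By Lemma 2.1, some $z$ in step 5 gives $\|\hat y-y^*\|\le\delta_0$.

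We check the hypotheses of Lemma 2.2 in the coordinates outside $B$. The partial derivatives of $F_0$ in these coordinates vanish at $y^*$. Since $\|A\|/c^2\le5$, the derivatives of $F_0$ near $y^*$ are bounded by an absolute constant smaller than $\alpha$. Finally, $\tau\le s$ gives

$$
\nabla^2F_0(y^*)=12W(y^*)-4H/c^2-8y^*y^{*T}\preceq12W(y^*)-4Q .
$$

As $y^*\in\mathcal C$, (2.5) yields $4M\Pi-\nabla^2F_0(y^*)\succeq\beta^{-1}I$. This inequality passes to principal submatrices. Lemma 2.2 therefore produces a feasible candidate with

$$
\Phi(cy)\ge\Phi(x)-c^4\varepsilon/m^2\ge\Phi(x)-\varepsilon .\qquad\square
$$

**Remark 4.1.** The theorem also covers correlation matrices that become nonnegative after the signs of some variables are reversed. Such a reversal, if it exists, is found by a graph search.

The same tools solve (1.1).

**Theorem 4.5.** *Given a rational Stieltjes matrix $H\in\mathbb R^{n\times n}$ and a rational $\varepsilon\in(0,1/6)$, one can compute $u\ne0$ with*

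$$
u^THu\le(1+\varepsilon)\,\gamma(H)\,\|u\|_4^2
$$

*in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* We try polynomially many rescalings of $H$ by powers of $2$ and keep the output with the best quotient. So we may assume $\gamma=\gamma(H)\in[1/2,1]$.

From a rational triangular factorization of $H$, compute $L$ with $I\preceq Q:=L^THL\preceq4I$. Then $\|Ly\|_4^2\le8\|y\|^2$. Put $\rho(y)=y^TQy$ and

$$
F_0(y)=\|Ly\|_4^4-\tfrac23\rho^3,\qquad g(y)=2(\rho-1)_+^2+\tfrac23(\rho-1)_+^3 .
$$

On a ray where the quotient in (1.1) equals $q$, the maximum of $F_0$ is $1/(3q^6)$, attained at $\rho=q^{-2}$. So a global maximizer $y^*$ of $F_0$ has $\rho(y^*)=\gamma^{-2}\in[1,4]$ and $\|Ly^*\|_4^2=\gamma^{-3}$.

Take $b=3$, $\beta=9n^2$ and $\alpha=4M$. The function $F$ of Section 2.2 differs from $F_0$ by a constant where $\rho\ge1$. Hence $y^*$ is a critical point of both. The vector $w=8(Ly^*)^2$ has $\|w\|=8\gamma^{-3}\le128\gamma$. By Theorem 3.3, $y^*$ is controlled by the projector onto the span of $L^T\mathcal S$, for some $\mathcal S\subset\mathcal D(H)$ with $|\mathcal S|\le K$.

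We also have $\nabla^2F_0(y^*)\preceq12W(y^*)-4Q$, and the derivatives of $F_0$ near $y^*$ are bounded by an absolute constant smaller than $\alpha$. Enumerate $\mathcal S$ and $z$ as in step 5, with $B=\emptyset$. As in Case (b), Lemmas 2.1 and 2.2 give $y$ with $F_0(y)\ge1/(3\gamma^6)-\varepsilon$. The quotient of $u=Ly$ is then at most $(1-3\varepsilon)^{-1/6}\gamma\le(1+\varepsilon)\gamma$. □

## 5 Necessity of the assumptions

We complement Theorem 4.4 with three reductions. The first two encode a quartic form on a sphere, as in hardness proofs for the $2\to4$ norm [3].

**Proposition 5.1.** *Solving $(\mathrm{FAP}_p)$ to additive error $\varepsilon$ is NP-hard, even with the data and $1/\varepsilon$ written in unary, in each of the following cases:*

*(i) $p=1$, and $G$ is a positive definite correlation matrix;*

*(ii) $p\ge2$ is fixed, and $G$ is a positive definite correlation matrix with positive entries;*

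*(iii) $p=1$, and $G$ is a symmetric nonnegative matrix with unit diagonal.*

*Proof.* We treat (i) and (ii) together. Take a $D$-regular graph with $d$ vertices, edge set $E\neq\emptyset$ and clique number $\kappa$. Computing $\kappa$ is NP-hard, by complementation from the independent set problem in cubic graphs [11]. Below, $C$ denotes quantities bounded by a polynomial in $d$.

*Construction.* Take a four-wise independent sample space in $\{\pm1\}^d$ of polynomial size $q$ [1]. Let the list $\mathcal B$ contain $D$ copies of each of its members, and $q$ copies of each of $e_j\pm e_l$ for $\{j,l\}\in E$. For a unit vector $y$, summation over $b\in\mathcal B$ gives

$$
\begin{gathered}
\sum(b^Ty)^2=3Dq,\qquad\sum\|b\|^2(b^Ty)^2=(d+4)Dq,\\
\sum(b^Ty)^4=3Dq+12q\sum_{\{j,l\}\in E}y_j^2y_l^2 .
\end{gathered}\tag{5.1}
$$

By the Motzkin–Straus theorem [18], the maximum of the last sum over $E$ is $(1-1/\kappa)/2$.

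Index $m=2^pN|\mathcal B|$ variables by $N$ copies of the pairs $(b,\xi)\in\mathcal B\times\{\pm1\}^p$. Let $Z$ have rows $\xi_1b^T$. With $c=3/(d+1)$, the matrix $P=ZZ^T/(cm)$ is an orthogonal projector of rank $d$. Let $\xi^{(l)}\in\mathbb R^m$ list the $l$th signs. Put $\Lambda_0=0$ if $p=1$, and otherwise

$$
\Lambda_0=\frac1m\Big((d^2+2p)\,ee^T+2\sum_{l=3}^p\xi^{(l)}\xi^{(l)T}\Big).
$$

Then $\Lambda_0P=0$, and $\Lambda_0$ has $p-1$ nonzero eigenvalues, all at least $2$. The entries of $\Lambda=\Lambda_0+P$ have size at most $C/m$, and they are positive if $p\ge2$. For a sufficiently large polynomial $N$, the matrix $G$ with unit diagonal and the off-diagonal entries of $\Lambda$ is positive definite.

With $Y=XX^T$ we have

$$
f(X)=\|\Lambda-Y\|_F^2-\|\operatorname{diag}(\Lambda-Y)\|^2 .
$$

For a unit vector $v$ in the range of $P$, the matrix $Y_v=\Lambda_0+vv^T$ is feasible. Its value is

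$$
f_v=d-1-\|\operatorname{diag}(P-vv^T)\|^2 .
$$

We show that an optimal $X$ has $f(X)\ge\min_vf_v-Cm^{-5/4}$.

*The rows of an optimal $X$ are small.* Shrinking a row cannot improve $f$. So $\sum_{j\ne i}Y_{ij}^2\le\sum_{j\ne i}\Lambda_{ij}Y_{ij}$, and hence

$$
\sum_{j\ne i}Y_{ij}^2\le C/m. \tag{5.2}
$$

Thus $(\operatorname{tr}Y)^2/p\le\|Y\|_F^2\le C+\operatorname{tr}Y$, which gives $\operatorname{tr}Y\le C$.

Obtain $X'$ by setting to zero the at most $C\sqrt m$ rows with $Y_{ii}>m^{-1/2}$. This raises $f$ by at most $Cm^{-1/2}$, and the diagonal term in $f(X')$ is at most $Cm^{-1/2}$. So $\|\Lambda-X'X'^T\|_F^2\le d-1+Cm^{-1/2}$.

The Hoffman–Wielandt inequality now gives $X'^TX'\succeq I/2$. The left side of (5.2) is therefore at least $(1/2-m^{-1/2})Y_{ii}$. We conclude that $Y_{ii}\le C/m$ for all $i$, and that $\|\Lambda-Y\|_F^2\le d-1+C/m$.

*The matrix $Y$ is close to some $Y_v$.* Let $\Pi$ be an orthogonal projector of rank $p$ with $\Pi Y=Y$. Let $P_0$ and $P_1$ project onto the range of $\Lambda_0$ and the kernel of $\Lambda$. Then

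$$
\|\Lambda-Y\|_F^2-(d-1)=\|\Pi\Lambda-Y\|_F^2+\operatorname{tr}\big((I-\Pi)(\Lambda_0^2-P_0)\big)+\operatorname{tr}(\Pi P_1).
$$

As $\Lambda_0^2-P_0\succeq P_0$, the matrices $\Pi\Lambda-Y$, $(I-\Pi)P_0$ and $\Pi P_1$ have Frobenius norm at most $Cm^{-1/2}$. So $\Pi$ is within $Cm^{-1/2}$ of $P_0+P\Pi P$. By Hoffman–Wielandt it is also within $Cm^{-1/2}$ of $P_0+vv^T$, where $v$ is a top eigenvector of $P\Pi P$. Hence $\|Y-Y_v\|_F\le Cm^{-1/2}$.

The difference $Y-Y_v$ has rank at most $2p$ and diagonal entries of size at most $C/m$. Bounding the $\ell^1$ norm of its diagonal by its nuclear norm gives $\|\operatorname{diag}(Y-Y_v)\|^2\le Cm^{-3/2}$. Together with $\|\Lambda-Y\|_F^2\ge d-1$, this proves $f(X)\ge f_v-Cm^{-5/4}$.

Finally, (5.1) shows that $\min_vf_v$ equals a known rational number plus $6q/(c^2|\mathcal B|m\kappa)$. For a sufficiently large polynomial $N$, inverse polynomial accuracy therefore determines $\kappa$.

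*Case (iii).* Take a graph on $d$ vertices and an integer $1\le h\le d$. Give each vertex $j$ a twin $j'$. Put $a_{jj'}=2h-\frac12$, put $a_{jl}=\delta$ for $\{j,l\}\in E$, and let the other entries of the symmetric matrix $A$ vanish. Then

$$
\Phi(x)=4h^2-(\|x\|^2-2h)^2-(4h-1)\sum_j(x_j-x_{j'})^2-\sum_ix_i^2(1-x_i^2)+4\delta\sum_{\{j,l\}\in E}x_jx_l .
$$

At a nonnegative maximizer, each subtracted term is at most $2\delta d^2$. Let $\delta$ be a small constant times $d^{-6}$. The maximizer is then within $O(d\sqrt\delta)$, in each coordinate, of the indicator vector of $h$ twin pairs. So

$$
\max\Phi=4h^2+4\delta\,E_h+O(d^3\delta^{3/2}),
$$

where $E_h$ is the largest number of edges spanned by $h$ vertices. This decides whether the graph has a clique of size $h$. □

## 6 Conclusion

The nearest one-factor approximation of a nonnegative correlation matrix can be computed to any accuracy in polynomial time, although the problem may have many local minimizers. Dropping nonnegativity or semidefiniteness, or adding a factor, makes the problem strongly NP-hard. Tractability comes from a Sobolev inequality forced by global optimality, together with a dictionary theorem that holds for every rational Stieltjes matrix. The dictionary theorem also gives a polynomial-time algorithm for the best $\ell^4$ Sobolev constant of such a matrix.

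Two questions remain open. Our exponent is enormous, and it would be useful to know whether a local method such as that of [23], started from a short list of points, achieves a similar guarantee. We also do not know whether Theorem 4.4 holds for the maximum likelihood criterion.

## References

[1] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. Journal of Algorithms, 7:567–583, 1986.

[2] L. Andersen, J. Sidenius and S. Basu. All your hedges in one basket. Risk, 67–72, 2003.

[3] B. Barak, F.G.S.L. Brandão, A.W. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. Proceedings of STOC, 2012.

[4] S. Basu, R. Pollack and M.-F. Roy. Algorithms in Real Algebraic Geometry (2nd ed.). Springer, 2006.

[5] D. Bertsimas, M.S. Copenhaver and R. Mazumder. Certifiably optimal low rank factor analysis. Journal of Machine Learning Research, 18, 2017.

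[6] A. Bhaskara and A. Vijayaraghavan. Approximating matrix p-norms. Proceedings of SODA, 2011.

[7] R. Borsdorf, N.J. Higham and M. Raydan. Computing a nearest correlation matrix with factor structure. SIAM Journal on Matrix Analysis and Applications, 31:2603–2622, 2010.

[8] C. Foias and R. Temam. Determination of the solutions of the Navier–Stokes equations by a set of nodal values. Mathematics of Computation, 43:117–133, 1984.

[9] R.L. Frank. Cwikel's theorem and the CLR inequality. Journal of Spectral Theory, 4:1–21, 2014.

[10] A. Frieze and R. Kannan. Quick approximation to matrices and applications. Combinatorica, 19:175–220, 1999.

[11] M.R. Garey and D.S. Johnson. Computers and Intractability. Freeman, 1979.

[12] M. Grötschel, L. Lovász and A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[13] H.H. Harman and W.H. Jones. Factor analysis by minimizing residuals (minres). Psychometrika, 31:351–368, 1966.

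[14] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. Computational Optimization and Applications, 26:143–154, 2003.

[15] M. Ledoux. On improved Sobolev embedding theorems. Mathematical Research Letters, 10:659–669, 2003.

[16] D. Levin and M. Solomyak. The Rozenblum–Lieb–Cwikel inequality for Markov generators. Journal d'Analyse Mathématique, 71:173–193, 1997.

[17] Q.N. Li, H.D. Qi and N.H. Xiu. Block relaxation and majorization methods for the nearest correlation matrix with factor structure. Computational Optimization and Applications, 50:327–349, 2011.

[18] T.S. Motzkin and E.G. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics, 17:533–540, 1965.

[19] C. Musco, C. Musco and D.P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. Proceedings of ITCS, 2021. arXiv:1904.09841.

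[20] J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. SIAM Journal on Computing, 21:1008–1025, 1992.

[21] M. Rumin. Spectral density and Sobolev inequalities for pure and mixed states. Geometric and Functional Analysis, 20:817–844, 2010.

[22] J. Saunderson, V. Chandrasekaran, P.A. Parrilo and A.S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM Journal on Matrix Analysis and Applications, 33:1395–1416, 2012.

[23] C. Shen, L.-H. Zhang and W.H. Yang. A filter active-set algorithm for ball/sphere constrained optimization problem. Manuscript, September 2014.

[24] C. Spearman. "General intelligence," objectively determined and measured. American Journal of Psychology, 15:201–292, 1904.

[25] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Annales de l'Institut Fourier, 15:189–257, 1965.

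[26] L. Tunçel, S.A. Vavasis and J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678, 2022.

[27] S.A. Vavasis. Approximation algorithms for indefinite quadratic programming. Mathematical Programming, 57:279–311, 1992.
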